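# Sharp Disturbance Exponents for Fast Nonlinear Model Predictive Control with Abstract Updates

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how the errors tolerated by model predictive control without terminal conditions scale with the sampling period $T$. We consider systems with compact control set, no state constraints and costs of quadratic type. Open loop solutions separate at rate at most $\lambda$, the optimal cost is at most $\Gamma$ times the running cost, and a relaxed Lyapunov inequality holds. The control is either reoptimized or updated by a law of gain $O(1/T)$. Errors of size $T^a$ per step are then tolerated, uniformly in the horizon, if $a>\max\{1,\lambda\Gamma+1/2\}$. Two polynomial examples without control penalty show that this exponent cannot be lowered, even for independent, uniformly distributed measurement errors. If $\lambda\Gamma>1/2$, there is moreover a bilinear plant for which an arbitrarily small constant disturbance causes an offset of fixed size, once sampling is fast and the horizon is long.

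## 1. Introduction

Model predictive control (MPC) obtains a feedback by solving a finite horizon optimal control problem at each sampling instant and applying the first element of the solution. Stability can be enforced by terminal conditions. It can also be deduced from a relaxed Lyapunov inequality, which holds for long horizons if the optimal cost is bounded in terms of the stage cost, see Grüne and Rantzer (2008) and Grüne (2009). To reach high sampling rates, one may solve the problem in advance and correct the control when the measurement arrives. Sensitivity updates (Zavala and Biegler, 2009), realtime iterations (Diehl et al., 2005) and hierarchical schemes (Bock et al., 2007) follow this pattern.

Pannek, Michael and Gerdts (2013) analyze these techniques jointly as abstract updates. They assume that a deviation of size $\Delta$ changes the value function by at most $L_V\Delta+S_V$, and they conclude practical stability. The jump constant $S_V$ is zero for all three techniques, and the fastest update performs best in their quarter car experiment with uniformly distributed errors. However, the nominal decrease per step is proportional to the sampling period $T$, whereas the error term is not, and $L_V$ may grow with the horizon. This raises the question how far such a result can be made uniform in the sampling period and the horizon.

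Several partial answers are known. Suitable sampled feedbacks built from Lyapunov functions tolerate measurement errors proportional to $T$, see Sontag (1999) and Clarke et al. (2000). Tuna et al. (2007) observe that the noise margin must vanish with $T$ for tasks such as obstacle avoidance. Grüne and Palma (2015) quantify the robustness gained by reoptimization, and Worthmann et al. (2014) study the role of sampling for nominal stability. Closest to our positive result, Moldenhauer et al. (2026) prove robustness to plant–model mismatch uniformly in the horizon. To our knowledge, the sharp dependence on $T$ has not been determined.

In this work, we show that the critical error level is $T^{\max\{1,\lambda\Gamma+1/2\}}$, up to an arbitrarily small change of the exponent. The stability proof uses a nonzero jump constant. Our main contribution is the matching lower bound. For $\lambda\Gamma>1/2$ it shows that errors polynomially smaller than $T$ can defeat MPC, and that faster sampling can ruin disturbance rejection even with exact measurements. This happens for one fixed plant and an open set of initial values.

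Section 2 fixes the setting, and Section 3 contains the stability estimate. Section 4 gives the lower bound for $\lambda\Gamma>1/2$. Section 5 covers the remaining range and combines the results, and Section 6 concludes.

## 2. Setup and Preliminaries

By $|\cdot|$ we denote the Euclidean norm. For each sufficiently small $T>0$, let a continuous model $x^+=f(x,u)$ be given. Here $x\in\mathbb R^{n_x}$, and $u$ lies in a compact set $U\subset\mathbb R^{n_u}$. There are no state constraints or external parameters. The true state $\bar x$ and its measurement $\hat x$ obey
$$\bar x(n+1)=f(\bar x(n),\bar u(n))+d(n),\qquad \hat x(n)=\bar x(n)+e(n),$$
where $d(n),e(n)\in[-\Delta,\Delta]^{n_x}$. We set $D:=\Delta/T$. For the model error $d$, this is the amplitude of the corresponding disturbance in continuous time.

We call the errors *random* if $d$, $e$ or both consist of mutually independent vectors, uniformly distributed on this cube. If only one sequence is of this kind, the other is zero.

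Let $x_u(k;x)$ be the solution of the model. For a continuous running cost $q$ we define
$$V_N(x):=\min_{u\in U^N}\;T\sum_{k=0}^{N-1}q(x_u(k;x),u(k)),\qquad q^*(x):=\min_{u\in U}q(x,u).$$
The first element of a measurably selected global minimizer is denoted by $\mu_N(x)$, and $H:=NT$ is the horizon.

**Assumption 1.** There are $\lambda,\Gamma,M>0$, independent of $T\le\Gamma/4$, such that for all arguments:

(i) $|x_u(k;x)-x_u(k;x')|\le Me^{\lambda kT}|x-x'|$.

(ii) $|f(x,u)-x|\le MT(1+|x|)$ and $|f(x,u)-f(x,u')|\le MT(1+|x|)|u-u'|$.

(iii) $|x|^2/M\le q^*(x)\le M|x|^2$ and $|q(x,u)-q(x',u)|\le M(|x|+|x'|)|x-x'|$.

(iv) $V_N(x)\le\Gamma q^*(x)$ for all $N$.

We fix $\alpha\in(0,1)$ and call a horizon *admissible* if $H\ge2\Gamma$ and the relaxed Lyapunov inequality
$$V_N(f(x,\mu_N(x)))\le V_N(x)-\alpha Tq(x,\mu_N(x))\tag{1}$$
holds for all $x$. We also fix $L\ge0$. The controller has a reoptimizing variant (R) and an advanced step variant (A).

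**Algorithm 1.** At each time $n$:

1. Measure $\hat x(n)$. In variant (R), or if $n=0$, set the nominal state to $x(n):=\hat x(n)$.
2. Apply a control $\bar u(n)\in U$, depending measurably on the measurements so far, such that
$$|\bar u(n)-\mu_N(x(n))|\le\frac LT\,|\hat x(n)-x(n)|.\tag{2}$$
3. In variant (A), set $x(n+1):=f(\hat x(n),\bar u(n))$.

Local bounds of type (2) for the known update techniques are derived in Pannek et al. (2013, Section 4). We allow the gain to grow like $1/T$. Whether a particular technique meets this requirement depends on the plant.

From now on, $c$ and $C$ denote positive constants which may change from line to line. They do not depend on $T$, $N$, $\Delta$, the time or the state. In both variants, Assumption 1(i),(ii) and (2) give
$$|x(n)-\bar x(n)|\le C\Delta,\qquad|\bar u(n)-\mu_N(x(n))|\le CD,\tag{3}$$
$$x(n+1)=f(x(n),\mu_N(x(n)))+r(n),\qquad|r(n)|\le C(1+|x(n)|)\Delta.\tag{4}$$

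**Definition 2.** The error level $\Delta(T)$ is *tolerated* if for all $R,\eta>0$ there are $t_0,T_0>0$ such that $|\bar x(n)|\le\eta$ holds whenever $|\bar x(0)|\le R$, $T\le T_0$ and $nT\ge t_0$. This is required for all admissible horizons, all errors of size $\Delta(T)$ and all realizations of Algorithm 1.

Sampling period and horizon enter our estimates through
$$\vartheta:=\max\{T/\Gamma,\;e^{-H/\Gamma}\},\qquad
G:=\begin{cases}1&\text{if }\lambda\Gamma<1/2,\\ \ln(1/\vartheta)&\text{if }\lambda\Gamma=1/2,\\ \vartheta^{1/2-\lambda\Gamma}&\text{if }\lambda\Gamma>1/2.\end{cases}$$

## 3. Stability and Performance

We first show that admitting a jump of order $T$ in the value function reduces its Lipschitz constant to order $G$. The idea of balancing error growth against decay is known from Hölder estimates for discounted problems, cf. Bardi and Capuzzo-Dolcetta (1997), and also underlies Moldenhauer et al. (2026).

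**Proposition 3.** Let Assumption 1 hold and $H\ge2\Gamma$. For each $\epsilon>0$ there is $C_\epsilon$ such that, with $\delta:=|x-x'|$,
$$V_N(x')-V_N(x)\le C_\epsilon G\sqrt{V_N(x)}\,\delta+C_\epsilon\frac{G^2\delta^2}{T}+\epsilon TV_N(x).$$

**Proof:** Let $x_k$ be an optimal trajectory from $x$, and let $V:=V_N(x)$. By the principle of optimality and (iv), the remaining cost shrinks at least by the factor $1-T/\Gamma$ in each step. Hence
$$T\sum_{i=k}^{N-1}|x_i|^2\le Me^{-kT/\Gamma}V.\tag{5}$$
Let $\eta\in(0,1)$, $m:=\lceil\Gamma/T\rceil$ and $k_0:=\lceil(\Gamma/T)\ln(\Gamma/(\eta T))\rceil$. If $N\ge k_0+m$, then (5) provides $k_*\in[k_0,k_0+m)$ with $|x_{k_*}|^2\le C\eta TV$. Otherwise we set $k_*:=N$. In both cases $k_*T\le\Gamma\ln(1/\vartheta)+C_\eta$.

Starting from $x'$, we apply the optimal control for $x$ during $k_*$ steps and continue optimally. With $\delta_k:=Me^{\lambda kT}\delta$ we obtain
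$$V_N(x')-V\le MT\sum_{k<k_*}(2|x_k|+\delta_k)\delta_k+C\eta TV+C\delta_{k_*}^2.$$
On blocks of $m$ steps, (5) and the Cauchy–Schwarz inequality yield
$$T\sum_{k<k_*}|x_k|\delta_k\le C\sqrt V\,\delta\sum_{0\le j<k_*/m}e^{(\lambda-1/(2\Gamma))jmT}\le C_\eta G\sqrt V\,\delta.$$
The terms quadratic in $\delta$ are at most $C_\eta\vartheta^{-2\lambda\Gamma}\delta^2$, and $\vartheta^{-2\lambda\Gamma}\le G^2/\vartheta\le\Gamma G^2/T$. Choosing $\eta$ with $C\eta\le\epsilon$ completes the proof. ∎

**Theorem 4.** Let Assumption 1 hold. There are $c,C>0$ such that, for every admissible horizon and $GD\le c$, all solutions of Algorithm 1 satisfy
$$\min\{|\bar x(n)|^2,|\bar x(n)|^3\}\le Ce^{-cnT}|\bar x(0)|^2+C(GD)^2,$$
$$T\sum_{n<K}|\bar x(n)|^2\le C|\bar x(0)|^2+C(1+KT)(GD)^2$$
for all $n$ and $K$.

**Proof:** Write $x^+:=f(x(n),\mu_N(x(n)))$ and $q_n:=q(x(n),\mu_N(x(n)))$. Proposition 3, Young's inequality and (4) give
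$$V_N(x(n+1))\le(1+2\epsilon T)V_N(x^+)+C_\epsilon T(GD)^2(1+|x(n)|^2).$$
We have $V_N(x^+)\le V_N(x(n))\le\Gamma q_n$ and $|x(n)|^2\le Mq_n$. For $\epsilon=\alpha/(8\Gamma)$ and small $GD$, inequality (1) therefore implies
$$V_N(x(n+1))\le V_N(x(n))-\tfrac\alpha2Tq_n+CT(GD)^2.$$
Summation and (3) prove the second assertion. Using $q_n\ge V_N(x(n))/\Gamma$ instead, we get
$$V_N(x(n))\le e^{-\alpha nT/(2\Gamma)}V_N(x(0))+C(GD)^2.$$
By (ii), each trajectory from $x$ stays within distance $|x|/2$ of $x$ while $kT\le|x|/(4M(1+|x|))$. Thus $V_N(x)\ge c\min\{|x|^2,|x|^3\}$, and the first assertion follows from (3). ∎

To verify the hypotheses for our examples, we use a simple special case of the controllability conditions of Grüne (2009).

**Proposition 5.** Suppose that for each $x$ there is $u\in U$ with $q(x,u)=q^*(x)$ and $q^*(f(x,u))\le(1-T/\Gamma)q^*(x)$. Then Assumption 1(iv) holds, and every $H\ge\Gamma\max\{2,1/(1-\alpha)\}$ is admissible.

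**Proof:** Using these controls repeatedly gives $V_N\le\min\{NT,\Gamma\}\,q^*$. Let $q_k$ be the running costs along an optimal trajectory $x_k$, and let $Q_k$ be the mean of $q_k,\dots,q_{N-1}$. Then $Q_k\le q_k$, which implies $Q_{k+1}\le Q_k$. Hence $q_{N-1}\le Q_0\le\Gamma q_0/H$. Since $V_2(x_{N-1})\le2Tq_{N-1}$, we conclude
$$V_N(x_1)\le V_N(x_0)-Tq_0+Tq_{N-1}\le V_N(x_0)-(1-\Gamma/H)Tq_0.\qquad∎$$

## 4. Limits of the Update Techniques

For $\lambda\Gamma>1/2$, Theorem 4 requires $D$ to be small compared with $\vartheta^{\lambda\Gamma-1/2}$. Our main result shows that no smaller exponent suffices.

**Theorem 6.** Let $0<b<\lambda\Gamma-1/2$. There is a bilinear plant with three states and $U=[0,1]^3$ whose Euler discretizations satisfy Assumption 1 with $q(x,u)=|x|^2$, and which has the following property.

There are $A,c,D_0>0$ and a nonempty bounded open set $X_0$ such that, whenever
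$$A\vartheta^b\le D\le D_0,\tag{6}$$
the horizon is admissible and the following holds for every $\bar x(0)\in X_0$ and every realization of Algorithm 1.

(i) For $e\equiv0$ and the constant error $d\equiv\Delta\,(0,\tfrac1{40},1)$, we have $\liminf_{n\to\infty}|\bar x(n)|\ge c$.

(ii) If the errors are random and $H\ge\Gamma\ln(\Gamma/T)$, there is a deterministic $n_*$ with $n_*T\ge c\ln(1/D)$ such that $|\bar x(n_*)|\ge c$ with probability at least $1-e^{-c/T}$.

We first analyze the nominal feedback and then the closed loop.

### 4.1 The Plant and its Optimal Feedback

A change of the time unit preserves $\lambda\Gamma$ and $\vartheta$, and multiplies $T$, $D$ and $L$ by constants. We may therefore assume $\lambda=2b+1$, which forces $\Gamma>1/2$. Set $\kappa:=\frac12\big(1-\frac1{2\Gamma}\big)\in(0,\frac12)$. For $x=(y,z,w)$ and $u=(s,v_1,v_2)$ we define
$$\begin{aligned}
y^+&=\big(1-T(1-\kappa s)\big)y+T(v_1+v_2),\\
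z^+&=\big(1+T(\lambda-(\lambda+1)s)\big)z+T(v_1-v_2)w,\\
w^+&=(1-4T)w.
\end{aligned}\tag{7}$$
The unstable mode $z$ can be suppressed by $s$, which slows the decay of $y$. It can also be cancelled by $v_1$ or $v_2$. Cancelling raises $y$ and becomes more expensive as $w$ fades.

For two solutions with the same control, the differences in $y$ and $w$ do not grow. The difference in $z$ is at most $e^{\lambda kT}(|\delta z(0)|+|\delta w(0)|/4)$. This gives Assumption 1(i), and (ii), (iii) are immediate. Since $2(1-\kappa)>1/\Gamma$, the constant control $u=(1,0,0)$ yields $|x^+|^2\le(1-T/\Gamma)|x|^2$ for small $T$. Hence Proposition 5 applies.

The next result shows that the optimizer cancels small values of $z$ at once, even if $w$ is tiny.

**Proposition 7.** There is $c_1>0$ such that the following holds for all sufficiently small $\vartheta$. Let
$$0<y\le6,\qquad0<w\le3,\qquad|z|\le c_1\,y\,w^{1+1/b}.\tag{8}$$
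Let $(s,v_1,v_2)$ be the first element of any optimal control, and set $v:=v_1+v_2$. Then
$$(1-T)|z|-Twv\le|z^+|\le(1+\lambda T)|z|-Twv,\tag{9}$$
$$v=1\quad\text{or}\quad|z^+|\le7\vartheta^{b+1}.\tag{10}$$

**Proof:** Let $(y_k,z_k,w_k)$ be the optimal trajectory, $\rho:=1-T$ and $m:=\lceil1/T\rceil$. Denote the factors of $y$ and $z$ in (7) at step $k$ by $a_k\in[\rho,1]$ and $\beta_k\in[\rho,1+\lambda T]$.

*Step 1: Optimality conditions.* Define adjoint variables by $Y_N=Z_N=0$ and
$$Y_k=Ty_k+a_kY_{k+1},\qquad Z_k=Tz_k+\beta_kZ_{k+1}.$$
The derivatives of the cost with respect to $v_{1,k}$ and $v_{2,k}$ are $2T(Y_{k+1}+w_kZ_{k+1})$ and $2T(Y_{k+1}-w_kZ_{k+1})$. For $k\le N-2$ we have $Y_{k+1}>0$, and we set
$$R_k:=w_k|Z_{k+1}|/Y_{k+1}.$$
Thus $v_{1,k}>0$ requires $Z_{k+1}<0$, and $v_{2,k}>0$ requires $Z_{k+1}>0$. Either case requires $R_k\ge1$. It follows that
$$\beta_kz_kZ_{k+1}=z_{k+1}Z_{k+1}-Tw_k(v_{1,k}-v_{2,k})Z_{k+1}\ge z_{k+1}Z_{k+1}.$$
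Backward induction gives $z_kZ_{k+1}\ge0$ and $z_kZ_k\ge0$ for all $k<N$. In particular,
$$|Z_k|\ge\rho|Z_{k+1}|.\tag{11}$$
If $v_{2,0}>0$, then $v_{1,0}=0$ and $Z_1>0$, so that $z_1\ge0$. The case $v_{1,0}>0$ is symmetric. Hence $|z_1|=\beta_0|z|-Twv$ in all cases, which proves (9).

To prove (10), we assume $v<1$ and $\omega:=|z_1|/y_1>\vartheta^{b+1}$, and derive a contradiction. This suffices because $y_1\le7$. By (8) and (9), for small $c_1$,
$$\omega\le4c_1w^{1+1/b}\le\min\{1,w\}.\tag{12}$$

*Step 2: Cancellation is not postponed.* Since $v<1$, both derivatives at $k=0$ are nonnegative, that is, $R_0\le1$. Let $k\ge1$ satisfy $(N-k-1)T\ge1$. For $T\le1/10$ we have
$$Y_{k+1}\ge T\sum_{i=0}^{N-k-2}\rho^{2i+1}y_k\ge\rho\,\frac{1-e^{-2}}2\,y_k\ge\frac{y_k}3,$$
and hence $Y_k\le(1+3T)Y_{k+1}$. Together with (11), this gives
$$R_k\le\frac{(1-4T)(1+3T)}{1-T}\,R_{k-1}.$$
The factor is less than one. Therefore $R_k<1$ and $v_{1,k}=v_{2,k}=0$ for all these $k$.

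*Step 3: The cost of not cancelling.* Consider
$$E:=T\sum_{k=1}^{N-1}\big(y_k^2-\rho^{2(k-1)}y_1^2+z_k^2\big),$$
and note that $y_k\ge\rho^{k-1}y_1$. Let $t:=\ln(1/\omega)/(\lambda+1)$ and $j:=\lceil t/T\rceil$. Then
$$e^{-2t}=\omega^2e^{2\lambda t}=\omega^{1/(b+1)}.$$
Moreover, $t\le\frac12\ln(1/\vartheta)\le H/(2\Gamma)\le H-4$ for small $\vartheta$. So Step 2 covers all $1\le k\le j+2m$. The product $tT$ is bounded, since $t\le\frac12\ln(\Gamma/T)$. For $j<k\le j+2m$ we thus have $\rho^{k-1}\ge ce^{-t}$ and $(1+\lambda T)^{k-1}\ge ce^{\lambda t}$.

If $T\sum_{k=1}^{j+m}s_k\ge1$, then $a_k\ge\rho(1+\kappa Ts_k)$ yields
$$y_k\ge(1+\kappa)\rho^{k-1}y_1\qquad\text{for }j+m<k\le j+2m.$$
Otherwise, $\beta_k\ge(1+\lambda T)e^{-2(\lambda+1)Ts_k}$ and Step 2 yield
$$|z_k|\ge ce^{\lambda t}|z_1|\qquad\text{for }j<k\le j+m.$$
In both cases
$$E\ge c\,y_1^2\,\omega^{1/(b+1)}.\tag{13}$$

*Step 4: The cost of cancelling.* Since $w$ is uncontrolled, the optimal trajectory minimizes $E$ among all continuations from $(y_1,z_1,w_1)$. As a competitor we take $s=0$ and drive $z$ to zero by the appropriate input $v_i$. This input equals one, except for a reduced last step. Afterwards all controls vanish.

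For $k\le m$ we have $w_k\ge cw$, while $|z_1|\le Cc_1w$. If $c_1$ is small, each full step therefore reduces $|z|$ by at least $cTw$, and zero is reached within $m$ steps. The total input $P:=T\sum_kv_{i,k}$ is at most $C|z_1|/w$, and it raises $y_k$ by at most $C\rho^kP$. Using (12), we obtain
$$E\le C(y_1P+P^2+z_1^2)\le Cy_1^2\,\omega/w.$$
Comparison with (13) gives $\omega\ge cw^{1+1/b}$, with $c$ independent of $c_1$. This contradicts (12) if $c_1$ is small. ∎

### 4.2 The Closed Loop

**Proof of Theorem 6:** Let $X_0:=(1,2)\times(-c_2,c_2)\times(1,2)$ and $m:=\lceil1/T\rceil$. We choose constants in the following order: a small $\epsilon$, a small $c_2$, a large $A\ge1$, and a small $D_0$. By (6), the last choice also makes $\vartheta$ and $T$ small and the horizon admissible.

Write $x(n)=(y(n),z(n),w(n))$ for the nominal state. Let $v(n)$ and $z^+(n)$ be the quantities of Proposition 7 for the control $\mu_N(x(n))$.

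*Step 1: The third component.* In case (i), set $W_n:=\bar w(n)$ and $n_*:=\infty$. This sequence decreases to $D/4$. In case (ii), set $W_n:=(1-4T)^n\bar w(0)$, so that $|\bar w(n)-W_n|\le D/4$, and let $n_*$ be the last index with $W_n\ge30D$. In both cases, (3) shows for $n\le n_*$ that
$$(1-4T)W_n\le W_{n+1}\le W_n,\qquad \tfrac D4\le W_n\le2,\qquad\tfrac12W_n\le w(n)\le\tfrac32W_n.\tag{14}$$
We call $n$ *early* if $W_n\ge\epsilon$ and *late* otherwise. For small $\epsilon$, late indices satisfy $n\ge3m$. Early indices satisfy $nT\le C_\epsilon$.

*Step 2: The error in the second component.* System (7) satisfies $f(x,u)-f(x',u)=x-x'+O(T|x-x'|)$. By (3), the update changes the second component of $f$ by $O(\Delta(|z|+w))$. As long as $|z(n)|\le W_n$, we therefore have
$$z(n+1)=z^+(n)+\xi(n)+O\big(\Delta(T+W_n)\big).\tag{15}$$
Here
$$\xi(n)=\begin{cases}d_2(n)+e_2(n+1)-e_2(n)&\text{in variant (R)},\\ d_2(n-1)+e_2(n)-e_2(n-1)&\text{in variant (A)},\end{cases}$$
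with $\xi(0)=0$ in variant (A). In both (i) and (ii), $|\xi(n)|\le TW_n/10$. For small $D_0$ it follows that
$$|z(n+1)-z^+(n)|\le\min\{TW_n/8,\;C_1\Delta\}\tag{16}$$
with a constant $C_1$. We set $\zeta:=7\vartheta^{b+1}+C_1\Delta$. From (6) and $T\le\Gamma\vartheta$ we get
$$\zeta\le C\vartheta D\le CA^{-1/b}D^{1+1/b}.\tag{17}$$

*Step 3: A likely event in case (ii).* For $i\ge2$, let $\mathcal E_i$ be the event $|z^+(i-1)+\xi(i-1)|\ge\Delta/2$. The variable $\xi(i-1)$ contains a summand which is uniform on $[-\Delta,\Delta]$ and independent of the other summands, of $z^+(i-1)$ and of the earlier events. Hence $\mathcal E_i$ has conditional probability at least $1/2$ given the earlier events.

By the Azuma–Hoeffding inequality, fewer than $m/4$ of $m$ given consecutive events occur with probability at most $e^{-m/8}$. Moreover, $n_*\le CT^{-1}\ln(1/T)$ by (6). So with probability at least $1-e^{-c/T}$, at least $m/4$ events occur in every such window up to $n_*$. In case (ii) we assume this from now on.

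*Step 4: The induction hypothesis.* While $\bar y(n)\ge0$, system (7) and (3) give $\bar y(n+1)\le5$ and
$$\bar y(n+1)\ge(1-T)\bar y(n)+Tv(n)-CTD.\tag{18}$$
For small $D_0$, this shows $\bar y(n)\ge c_3$ for early $n$, where $c_3>0$ depends only on $\epsilon$. We prove by induction on $n\le n_*$ that
$$|z(n)|\le\max\Big\{\zeta,\;2c_2-\frac T4\sum_{i<n}W_i\Big\},\tag{19}$$
$$\bar y(n)\ge c_4D/W_n\quad\text{if }n\text{ is late},\tag{20}$$
where $c_4$ is the absolute constant found in Step 6. Both statements hold for $n=0$. If $c_2$ is small, (19) means $|z(n)|\le\zeta$ for $n\ge m$.

*Step 5: Propagation of (19).* Let (19) and (20) hold up to $n$. By (3), $\bar y(n)/2\le y(n)\le6$. We claim that $x(n)$ satisfies (8) and $|z(n)|\le W_n/(8\lambda)$. For early $n$, this holds if $c_2$ and $D_0$ are small. For late $n$, (14) and (20) give
$$c_1y(n)w(n)^{1+1/b}\ge cDW_n^{1/b}\ge cD^{1+1/b},$$
and the claim follows from (17) for large $A$.

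Thus Proposition 7 applies. If $v(n)=1$, then (9), (14) and (16) yield $|z(n+1)|\le|z(n)|-TW_n/4$. Otherwise (10) and (16) yield $|z(n+1)|\le\zeta$. This proves (19) at $n+1$.

*Step 6: Propagation of (20).* Let $n$ be late. Suppose that (19) holds up to $n$ and (20) up to $n-1$. For $n-m-1\le i\le n$ we have $|z(i)|\le\zeta$ and $W_i\le CW_n\le C\epsilon$, with an absolute constant $C$. For small $\epsilon$ and $T$, the remainder in (15) is at most $\Delta/80$ at these indices. We claim that
$$T\sum_{i=n-m}^{n-1}w(i)v(i)\ge\frac D{100}.\tag{21}$$

In case (i) we have $\xi(i)=\Delta/40$, and hence
$$z(i+1)-z(i)\ge-\lambda T\zeta-Tw(i)v(i)+\Delta/80.$$
Summation bounds the left side of (21) from below by $D/80-C\zeta$. This suffices by (17).

In case (ii) we have $\vartheta=T/\Gamma$, so that $7\vartheta^{b+1}\le7\Delta/(\Gamma A)\le\Delta/16$ for large $A$. If $\mathcal E_i$ occurs, then $|z(i)|\ge\Delta/4$ by (15). Now (9) and (10) give
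$$Tw(i)v(i)\ge\min\big\{Tw(i),\;(1-T)|z(i)|-7\vartheta^{b+1}\big\}\ge\Delta/16.$$
This happens at least $m/4$ times, which proves (21).

Finally, we iterate (18) over the last $m$ steps, using $(1-T)^{m-1}\ge1/4$ and $w(i)\le CW_n$. With an absolute constant $c_4>0$ we obtain
$$\bar y(n)\ge\frac T4\sum_{i=n-m}^{n-1}v(i)-CD\ge\frac{2c_4D}{W_n}-CD.$$
Since $W_n<\epsilon$, this proves (20) for small $\epsilon$ and completes the induction.

*Step 7: Conclusion.* In case (i), $W_n\to D/4$, and (20) gives $\liminf\bar y(n)\ge4c_4$. In case (ii), $W_{n_*}\le60D$. Hence $n_*$ is late, $n_*T\ge c\ln(1/D)$ and $\bar y(n_*)\ge c_4/60$. ∎

**Remark 8.** (i) The offset is produced by the optimizer. Under the constant control $u=(1,0,0)$, plant (7) satisfies $\limsup|\bar x(n)|\le CD$.

(ii) Fix a small period $T_1$. If $D$ is small enough, Theorem 4 guarantees an arbitrarily small offset at this period for all admissible horizons. Now fix $H$ with $Ae^{-bH/\Gamma}\le D$, and reduce only the sampling period. By Theorem 6(i), the offset eventually is at least $c$.

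(iii) With $\gamma=\Gamma/T$, the condition in Theorem 6(ii) reads $N\ge\gamma\ln\gamma$. To leading order, this is the horizon which the estimates of Grüne et al. (2010) require in order to deduce stability from Assumption 1(iv) alone.

## 5. A Linear Example

Even for $G=1$, Theorem 4 allows measurement errors to be amplified by $1/T$. One might expect independent errors of mean zero to average out. The following example shows that they need not, whatever the horizon.

**Theorem 9.** For all $\lambda,\Gamma>0$ there are a linear plant with polynomial running cost satisfying Assumption 1 and the hypothesis of Proposition 5, an initial state, and $c>0$ with the following property. Let $T,\Delta\le c$ and $N\ge2$, let $d\equiv0$, and let $e$ be random. Then variant (R) satisfies, for all $K$,
$$\mathbb P\big(|\bar x(n)|\ge c\min\{1,\Delta/T\}\text{ for all }n\le K\big)\ge1-Ke^{-c/T}.$$

**Proof:** We choose the time unit such that $\Gamma=1$. With $\rho:=1-T$ and $U=[0,1]^3$, let
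$$x^+=\rho x+T(u_1,u_2,0),\qquad q=u_3P_1^2+(1-u_3)P_2^2+g^2+x_3^2,$$
where
$$P_1:=x_1-5x_3,\qquad P_2:=x_2+5x_3,\qquad g:=x_1-x_2+x_3.$$
The function $q^*$ is the minimum of two positive definite quadratic forms. Assumption 1(i)–(iii) holds, and Proposition 5 applies with $u_1=u_2=0$. The map $(x_1,x_2,x_3)\mapsto(x_2,x_1,-x_3)$ is a symmetry of the problem which exchanges $P_1$ and $P_2$ and reverses the sign of $g$.

Let $g_k$ be the values of $g$ along an optimal trajectory from a state with $P_1,P_2,g\ge0$. We need two facts.

(a) *We have $0\le g_1\le\rho g$.* Replace $u_1(k)$ by zero and $u_2(k)$ by $\min\{u_2(k),\rho\tilde g_k/T\}$, where $\tilde g_k$ refers to the new trajectory. The new values of $P_1,P_2$ are nonnegative and no larger than before. By induction, $0\le\tilde g_k\le\max\{g_k,0\}$. Optimality therefore forces $g_1=\tilde g_1\in[0,\rho g]$.

(b) *If also $P_1\le P_2$, then $u_2(0)-u_1(0)=\min\{1,\rho g/T\}$.* The feedback $u_1=0$, $u_2=\min\{1,\rho g/T\}$, $u_3=1$ minimizes both $u_3P_1^2+(1-u_3)P_2^2$ and $g^2$ at every step. Hence every optimal control produces the same value $g_1$.

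Now let $\bar x(0)=(1,1,0)$, so that $\bar x_3\equiv0$. Set $S:=\bar x_1+\bar x_2$ and $\delta:=\bar x_1-\bar x_2$. If $|\delta|\le3\Delta$ and $S\ge15\Delta$, the measured values of $P_1,P_2$ are nonnegative. By (a) and symmetry, $\delta^+/\rho$ then lies between $\delta$ and $-(e_1-e_2+e_3)$. Hence $|\delta^+|\le3\Delta$.

If $\delta\ge0$, we call a step *active* when $e_3\ge\Delta/2$ and $e_1\ge e_2$. If $\delta<0$, we use the mirrored condition. Each step is active with probability $1/8$, independently of the past. In an active step with $0\le\delta\le3\Delta$, the measured state satisfies $g\ge\Delta/2$ and $P_1-P_2\le5\Delta-10e_3\le0$. By (b) and symmetry, active steps have $u_1+u_2\ge\frac14\min\{1,D\}$ as long as $S\ge15\Delta$ has held.

Let $m:=\lceil1/T\rceil$. By Hoeffding's inequality, with probability at least $1-Ke^{-m/128}$ every window of $m$ steps before $K$ contains at least $m/16$ active steps. We have $S(n)\ge1/2$ for $n<m$, and $S^+=\rho S+T(u_1+u_2)$. On this event, induction gives
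$$S(n)\ge\tfrac1{256}\min\{1,D\}\ge15\Delta\qquad\text{for all }n\le K,$$
provided that $T$ and $\Delta$ are small. ∎

Combining the three theorems determines the critical exponent.

**Conclusion 10.** Let $\lambda,\Gamma,a>0$ and $a_*:=\max\{1,\lambda\Gamma+1/2\}$. If $a>a_*$, every system satisfying Assumption 1 tolerates the error level $T^a$. If $a<a_*$, some such system does not. For this system, random measurement errors alone cause the failure with probability tending to one as $T\to0$.

**Proof:** If $a>a_*$, then $\vartheta\ge T/\Gamma$ implies $GD\to0$ uniformly in the horizon, and Theorem 4 applies. If $a\le1$, we use Theorem 9 with $K=\lceil T^{-2}\rceil$. If $1<a<a_*$, we choose $b\in(a-1,\lambda\Gamma-1/2)$ and $H\ge\Gamma\ln(\Gamma/T)$. Then $D=T^{a-1}$ satisfies (6) for small $T$, and Theorem 6(ii) applies with $n_*T\to\infty$. ∎

## 6. Conclusions and Outlook

Under Assumption 1 and a relaxed Lyapunov inequality, practical stability of MPC with updates of gain $O(1/T)$ holds uniformly in the horizon for errors of size $T^a$ with $a>\max\{1,\lambda\Gamma+1/2\}$. Neither polynomial data, nor exact reoptimization, nor independence of the errors permits a smaller exponent.

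Our lower bounds identify the exponent but not possible logarithmic factors. For random errors, Theorem 6 gives a large excursion at an arbitrarily late time rather than a permanent offset. Both examples use global minimizers and have no control penalty. The effect of such a penalty, and of updates whose gain grows faster than $1/T$, is not treated here.
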